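# On Estimation of Functions Satisfying Differential Inequalities on Short Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldenshluger and Nemirovski studied the denoising, on a grid of step $h$, of signals which on every window of half-length $d$ split into $k$ terms, each obeying an unknown linear differential inequality of order $l$ with right hand side in $L_p$, $pl>1$. Their risk bound requires $d$ to be at least a critical value $d(h)\asymp(h\ln\frac1h)^{1/(2l+1)}$. We determine the order of the minimax $L_q$-risk on a fixed interior segment, logarithms included, for $1\le q\le\infty$ and $h^{2k/(2k-1)-\epsilon}\le d\le d(h)$. A second rate appears, which corresponds to smoothness $2kl$. For $q<\infty$, consistent estimation is possible if and only if $d/h^{2k/(2k-1)}\to\infty$; thus the windows may be much shorter than the grid step. The proofs rest on a sharp local-to-global theorem for approximation by exponential sums with arbitrary complex exponents.

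## 1 Introduction

This paper determines how short the windows may be on which a signal satisfies a differential inequality, if the signal is to remain estimable. The model is that of [1]:

*a function $f:\mathbf R\to\mathbf C$ is to be recovered on the grid $X_h=h\mathbf Z\cap[0,1]$ from the data*
$$y(x)=f(x)+\xi(x),\qquad x\in X_h,$$
*where the $\xi(x)$ are independent standard Gaussian vectors in $\mathbf C=\mathbf R^2$.*

The signals form the class $\mathbf F_d=\mathbf F_d[k,l;p,L;D]$ of [1], defined in Section 3.2. On every window $[x-d,x+d]$ such a signal is a sum of $k$ functions $f^j$ with $Q^j(d/dx)f^j$ of size $L$ in an $L_p$ sense. The monic polynomials $Q^j$ of degree $l$ are unknown and may change with the window. Throughout,
$$m=kl,\qquad \zeta=h\ln(1/h),\qquad d(h)=(\zeta/L^2)^{1/(2l+1)}.$$

Estimation under an unknown differential inequality originates with Nemirovskii [7]. Goldenshluger and Nemirovski [1, Theorem 3] built a spatially adaptive estimate and bounded its risk on $\mathbf F_d$ for $d\ge d(h)$. They proved the bound optimal for $d=d(h)$ and $k\ge4$. Later work extended the method to locally well-filtered signals [2, 3] and greatly improved the dependence on the order [9, 8]. These results use one filter, or one shift-invariant subspace, for the whole estimation window. Applied to the windows in the definition of $\mathbf F_d$, they leave a term $(\zeta/d)^{1/2}$ in the risk, and give nothing for $d\le h$. To our knowledge, the minimax risk for $d\ll d(h)$ was unknown.

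Let $r_s(M)$ be the rate associated with smoothness $s$ and radius $M$, see (4). The bound of [1] is $r_l(L)$. We prove that for $pl>1$, fixed $\epsilon>0$ and $h^{2k/(2k-1)-\epsilon}\le d\le d(h)$, the minimax $L_q$-risk on a fixed interior segment satisfies
$$\mathcal R^*(h)\asymp r_l(L)+r_{2m}(Ld^{\,l-2m}).$$
In particular, for $q\le p(2l+1)$,
$$\mathcal R^*(h)\asymp (Ld^{\,l-2m})^{1/(4m+1)}\,\zeta^{2m/(4m+1)}.$$

Three comments are in order.

1) The number $k$ of components enters the bound of [1] only through a constant. Below $d(h)$ it enters the exponent. The smoothness $2m$ counts the $m$ amplitudes and $m$ exponents of an exponential sum.

2) Overlapping windows constrain each other, so the risk is much smaller than $(\zeta/d)^{1/2}$. For example, if $k=l=1$, $p=q=2$ and $d=h$, it is $h^{1/5}\ln^{2/5}(1/h)$, and it tends to zero as long as $d\gg h^2$. In the range above, the optimal order is attained by the estimate of [1] without any change. The same formula tells exactly how far the condition $d\ge d(h)$ can be relaxed (Corollary 1).

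3) The main step of the upper bound is deterministic. A function that is close to a sum of $m$ exponentials on every short window is close to one sum of $2m$ exponentials on a long segment, with a sharp polynomial loss (Theorem 1). For purely imaginary exponents this follows from Turán's lemma [11, 5] by telescoping. In general the exponents have arbitrary real parts, and they may collide or pass between growth and decay from one window to the next.

Section 2 recalls the estimate and states Theorem 1. Section 3 contains the risk bounds and the proof of the lower bound. Section 4 describes the limits of the results. The other proofs are in the Appendix.

## 2 The estimate

### 2.1 Preliminaries

**Exponential sums.** Let $\mathcal E_n$ be the set of sums $\sum_{i=1}^nc_ie^{\lambda_ix}$ with $c_i,\lambda_i\in\mathbf C$. For a segment $I$ put
$$E_n(f,I)=\inf_{u\in\mathcal E_n}\sup_I|f-u|.$$
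Every solution of a homogeneous equation of order $n$ with constant coefficients has $E_n(f,I)=0$, as one sees by perturbing multiple roots.

**Sequences.** Given $N$, let $\|z\|_r^*$ be the $\ell_r$-norm of the unitary discrete Fourier transform of $(z_t)_{|t|\le N}$. For a filter $\psi$ supported on $|t|\le N$,
$$|(\psi*z)_0|\le\|\psi\|_1^*\|z\|_\infty^*,\qquad \|\psi\|_1\le\sqrt{2N+1}\,\|\psi\|_1^*.\tag{1}$$

### 2.2 The adaptive estimate

We recall the properties of the estimate of [1] that we use. It has an integer order $\mu\ge m$ and a threshold $\kappa$.

Fix $x\in X_h$ and write $y_t=y(x+th)$. Let $T\ge1$ be an integer such that $I_{x,T}=[x-4\mu Th,x+4\mu Th]\subset[0,1]$, and put $N=2\mu T$. Call a filter $\psi$ supported on $|t|\le N$ *feasible* if $\|\psi\|_1^*\le2^{2\mu+2}(\mu/T)^{1/2}$. Convex programming yields a feasible $\hat\psi$ with
$$\|y-\hat\psi*y\|_\infty^*\le\max\Big\{2\kappa,\ \min_{\psi\text{ feasible}}\|y-\psi*y\|_\infty^*\Big\}.\tag{2}$$
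Set $\hat f_T(x)=(\hat\psi*y)_0$ and $\hat f_0(x)=y(x)$.

The width is chosen by Lepskii's method [4]. Let $B_T$ be the closed disc with centre $\hat f_T(x)$ and radius $\theta\kappa/\sqrt{\max(T,1)}$, where $\theta=2^{4\mu+9}\mu^{3/2}$. Then $\hat f(x)=\hat f_T(x)$ for the largest $T$ such that $B_0\cap\dots\cap B_T\ne\emptyset$. For $\hat f$ we take $\kappa=c_\mu\sqrt{\ln(1/h)}$ with a constant $c_\mu\ge4$; the choice made in [1] is of this form.

### 2.3 Auxiliary results

Put $\xi_t=\xi(x+th)$ and $\Theta_{x,T}=\max_{|t|\le N}\|\xi_{\cdot+t}\|_\infty^*$. Let $\Xi$ be the event that all $\Theta_{x,T}$ and all $|\xi(x)|$ are at most $\kappa$. It involves at most $(1+1/h)^3$ standard Gaussian vectors, so $P(\Xi^c)\le8h^5$.

The next lemma is a version of [1, Lemma 3] and [3, Section 3].

**Lemma 1.** (i) *For any $\kappa>0$ and $T\ge1$ as above,*
$$|\hat f_T(x)-f(x)|\le\frac{\theta}{2\sqrt T}\max\Big\{\kappa,\ \Theta_{x,T}+\sqrt{2N+1}\,E_{2m}(f,I_{x,T})\Big\}.$$
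(ii) *If $I=[x-\tau,x+\tau]\subset[0,1]$ and $E_{2m}(f,I)\le(\zeta/\tau)^{1/2}$, then on $\Xi$*
$$|\hat f(x)-f(x)|\le C(\mu,c_\mu)\big(\zeta/\max(\tau,h)\big)^{1/2}.$$

The following theorem lets us apply this lemma on segments much longer than $d$.

**Theorem 1.** *Split a segment $I$ into $n\ge3$ equal parts, and let $W_0,\dots,W_{n-2}$ be the unions of two adjacent parts. For every $m\ge1$ and every continuous $f:I\to\mathbf C$,*
$$E_{2m}(f,I)\le C(m)\,n^{2m-1}\sum_{j=0}^{n-2}E_m(f,W_j).\tag{3}$$
*The exponent $2m-1$ cannot be decreased.*

## 3 Nonparametric regression

### 3.1 The problem

Fix positive integers $k,l$ and $\mu\ge kl$, exponents $p,q\in[1,\infty]$ with $pl>1$, and reals $L,\epsilon>0$. Fix also segments $D\subset(0,1)$ and $D'\subset\operatorname{int}D$ of positive length. The letters $C,c$ denote positive constants depending only on these data and on $c_\mu$. They do not depend on $h$, $d$ or $f$. The step $h$ is assumed small enough.

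The risk of an estimate $\tilde f$ is
$$\mathcal R(\tilde f,f)=\mathbf E\Big(h\sum_{x\in X_h\cap D'}|\tilde f(x)-f(x)|^q\Big)^{1/q},$$
with the maximum for $q=\infty$. We study
$$\mathcal R^+(h)=\sup_{f\in\mathbf F_d}\mathcal R(\hat f,f),\qquad \mathcal R^*(h)=\inf_{\tilde f}\sup_{f\in\mathbf F_d}\mathcal R(\tilde f,f).$$

For a smoothness $s$ and a radius $M$ put
$$q_s=p(2s+1),\qquad\delta_1=(\zeta/M^2)^{1/(2s+1)},\qquad\delta_0=(\zeta/M^2)^{1/(2s+1-2/p)},$$
$$r_s(M)=\begin{cases}M^{\frac1{2s+1}}\,\zeta^{\frac s{2s+1}},&q\le q_s,\\[2pt] M^{\frac{1-2/q}{2s+1-2/p}}\,\zeta^{\frac{s-1/p+1/q}{2s+1-2/p}},&q>q_s,\ \delta_0\ge h,\\[2pt] (Mh^s)^{p/q}\,\big(\ln\tfrac1h\big)^{(1-p/q)/2},&q>q_s,\ \delta_0<h.\end{cases}\tag{4}$$
The three cases have a common form. If $q\le q_s$, let $\delta=\delta_1$ and $\alpha=1$. Otherwise let $\delta=\max(\delta_0,h)$ and $\alpha=(\delta/\delta_1)^{q_s/2}$. Then
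$$r_s(M)=(\zeta/\delta)^{1/2}\alpha^{1/q},\qquad(\zeta/\delta)^{1/2}\alpha^{1/p}=M\delta^s.\tag{5}$$

We use two pairs,
$$(s,M)=(l,L)\quad\text{and}\quad(s,M)=(2m,M_d),\qquad M_d=Ld^{\,l-2m},\tag{6}$$
and the range
$$h^{2k/(2k-1)-\epsilon}\le d\le d(h).\tag{7}$$
Since $2k/(2k-1)=2m/(2m-l)$, in this range both pairs satisfy $M\ge L$ and $Mh^s\le h^c$. Note also that $\alpha=\delta$ when $q>q_s$ and $\delta=\delta_0$. It follows that
$$h^{1-c}\le\delta_1\le h^c,\qquad \delta\le\alpha\le h^c\ \text{ if }q>q_s,\qquad r_s(M)\ge\zeta^{1/2}.\tag{8}$$
Moreover $\delta_1\ge d$. Indeed, $\delta_1=d(h)$ for the first pair, and $\delta_1^{4m+1}=d(h)^{2l+1}d^{4m-2l}$ for the second.

### 3.2 Classes of signals

The definitions are those of [1]. We write $f\in\mathbf A[k,l;p,R;I]$ if $f=\sum_{j=1}^kf^j$ on $I$, where $f^j\in C^l(I)$ and
$$\sum_{j=1}^k\|Q^j(d/dx)f^j\|_{p,I}\le R$$
for some monic complex polynomials $Q^j$ of degree $l$.

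For $d\le|D|/4$, let $D_d$ consist of the points of $D$ at distance at least $d$ from its endpoints. We write $f\in\mathbf F_d$ if there are $b\in[d,|D|]$ and a function $L_f\ge0$ with $\|L_f\|_{p,D_d}\le L|D|^{1/p}$ such that
$$f\in\mathbf A\big[k,l;p,(2b)^{1/p}L_f(x);[x-b,x+b]\big]\qquad\text{for all }x\in D_d.$$

Theorem 1 implies that on scales above $d$ these signals behave like functions of smoothness $2m$.

**Lemma 2.** *For $f\in\mathbf F_d$ there is $G\ge0$ with $\|G\|_{p,\mathbf R}\le16L$ such that, for every segment $I\subset D_{d/2}$,*
$$E_{2m}(f,I)\le C\max\big\{|I|^{l-1},\ d^{\,l-2m}|I|^{2m-1}\big\}\int_IG.$$

The lower bound comes from the following example. It is a compactly supported function that satisfies very accurate differential inequalities on all short windows.

**Lemma 3.** *Let $\phi(x)=\sin^{2m}x$ on $[0,\pi]$ and $\phi=0$ elsewhere. For all $x_0\in\mathbf R$ and $\rho>0$,*
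$$\phi\in\mathbf A\big[k,l;\infty,C\rho^{2m-l};[x_0-\rho,x_0+\rho]\big].$$

### 3.3 Adaptive estimate: quality over classes $\mathbf F_d$

**Theorem 2.** *In the setting of Section 3.1 and the range (7),*
$$\mathcal R^+(h)\le C\,[\,r_l(L)+r_{2m}(M_d)\,].$$

### 3.4 Lower bounds

**Theorem 3.** *In the setting of Section 3.1 and the range (7),*
$$\mathcal R^*(h)\ge c\,[\,r_l(L)+r_{2m}(M_d)\,].$$

**Proof.** Fix one of the pairs (6). We show that $\mathcal R^*(h)\ge c\,r_s(M)$. Hiding the frequencies of bumps is the device of [1, Proposition 1], and hiding their positions is classical, see [6]. The new point is that Lemma 3 permits much higher bumps.

1°. *Hypotheses.* Let $n=\lceil\delta/h\rceil$ and $\Delta=nh$, so that $\delta\le\Delta\le2\delta$. Let $a=\vartheta(\zeta/\Delta)^{1/2}$ with a small constant $\vartheta$. Fill $D'$ with consecutive *slots* of length $5\Delta$. A *bump* in the slot with left endpoint $x_0$ is a function
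$$a\,\phi\Big(\frac{\pi(x-x_0)}{2\Delta}\Big)e^{\mathrm i\omega x}.$$
Its support has length $2\Delta$. Group the slots into *cells* as follows.

- If $q\le q_s$, a cell is one slot. It offers $H=n$ bumps, with $\omega=2\pi\nu/\Delta$, $0\le\nu<n$.
- If $q>q_s$, a cell consists of $H=\lfloor|D'|/(20\alpha)\rfloor$ slots. It offers one bump in each slot, with $\omega=0$.

By (8), in both cases $H\ge h^{-c}$, and the number $K\ge1$ of complete cells satisfies $K\Delta\asymp\alpha$. Our signals are the sums of one bump from each cell.

2°. *The signals belong to $\mathbf F_d$.* We take $b=d$. Suppose first that $d\le\Delta$. A window $[x-d,x+d]$ then meets at most one support. Apply Lemma 3 with $\rho=\pi d/(2\Delta)$ and rescale. The factor $e^{\mathrm i\omega x}$ is absorbed by replacing $Q^j(z)$ with $Q^j(z-\mathrm i\omega)$. Thus we may take
$$L_f(x)=Ca\Delta^{-l}(d/\Delta)^{2m-l}\tag{9}$$
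on a set of measure at most $4K\Delta$, and $L_f=0$ elsewhere. By (5) and (6),
$$\|L_f\|_p\le C\vartheta M\Delta^{s-l}(d/\Delta)^{2m-l}\le C\vartheta L.$$

Now let $d>\Delta$. Since $\delta_1\ge d$, we have $q>q_s$, so there is no modulation. Hence
$$\|f^{(l)}\|_p\le C\vartheta M\Delta^{s-l}\le C\vartheta L.$$
Take $f^1=f$, $Q^1=z^l$, the other components zero, and $L_f(x)=(2d)^{-1/p}\|f^{(l)}\|_{p,[x-d,x+d]}$. Then $\|L_f\|_p\le\|f^{(l)}\|_p$. In both cases $f\in\mathbf F_d$ for small $\vartheta$.

3°. *Separation.* On the middle half of its support, which contains $n$ consecutive grid points, a bump has modulus at least $2^{-m}a$. For $\nu\not\equiv0\pmod n$, the mean of $|1-e^{2\pi\mathrm i\nu t/n}|^2$ over $n$ consecutive integers $t$ is $2$, so the mean of the modulus is at least $1$. Therefore two distinct bumps of a cell are at distance at least $2^{-m}a\Delta^{1/q}$ in the discrete $L_q$-norm.

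4°. *Testing.* Choose the bumps independently and uniformly. Given an estimate, decode each cell by the nearest bump. Conditionally on the other cells, the Kullback distance between two hypotheses for one cell is at most $6na^2=6\vartheta^2\ln(1/h)$. Since $H\ge h^{-c}$, Fano's lemma [10] shows that for small $\vartheta$ each cell is decoded wrongly with probability at least $1/4$.

Hence at least $K/8$ cells are wrong with probability at least $1/7$. On each wrong cell the error is at least half the separation found in 3°. By (5), the average risk is at least $c\,a(K\Delta)^{1/q}\ge c\,r_s(M)$. ∎

### 3.5 Two thresholds for the window length

Let $\chi$ be the exponent of $\zeta$ in $r_l(L)$. The third case of (4) does not occur for this pair, because $pl>1$. Put
$$\gamma=\min\Big\{\frac{2m-(4m+1)\chi}{2m-l},\ \frac1{2l+1-2/p}\Big\}.$$

**Corollary 1.** *Let $d$ satisfy (7). If $d/\zeta^\gamma$ is bounded away from zero, then $\mathcal R^+(h)=O(r_l(L))$. If $d/\zeta^\gamma\to0$, then $\mathcal R^*(h)/r_l(L)\to\infty$. Both statements also hold for the risk on $D_d$, which is the one used in [1].*

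For $q\le p(2l+1)$ we have $\gamma=1/(2l+1)$, so the order of the condition $d\ge d(h)$ in [1] cannot be improved by any estimate. For larger $q$ we have $\gamma>1/(2l+1)$, and the condition can be relaxed by a power of $h$.

**Theorem 4.** *In the setting of Section 3.1, let $q<\infty$ and let $d\to0$ as $h\to0$. Then $\mathcal R^*(h)\to0$ if and only if $d/h^{2k/(2k-1)}\to\infty$.*

## 4 Concluding remarks

We have not tracked the dependence of the constants on $m$, $L$ and $D$. The exact order is proved only in the range (7) and on an interior segment; near the endpoints of $D$ the upper bound has the additional term shown in (16). For $d=h^{2k/(2k-1)-o(1)}$ we decide consistency, for $q<\infty$, but do not give the rate. The consistent estimate in Theorem 4 is a truncated version of $\hat f_T$, and we make no claim about $\hat f$ outside (7).

## 5 Appendix

### 5.1 Proof of Theorem 1

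1°. We need a Turán-type inequality for a part of an exponential sum. Estimating the associated rational function is an idea from the theory of such inequalities, cf. [5, 11].

**Lemma 4.** *Let $0<\rho,\eta\le1$, and let $u\in\mathcal E_n$ satisfy $|u|\le1$ on the segment of length $\rho$ centred at $x_0$. Let $S$ be a nonempty set of exponents of $u$ at distance at least $2\eta$ from the other exponents, and let $u_S$ be the corresponding part of $u$. Then for $|x-x_0|\le1$,*
$$|u_S(x)|\le C(n)(\rho\eta)^{1-n}\max_{\lambda\in S}e^{(x-x_0)\operatorname{Re}\lambda}.$$

**Proof.** We may assume that $x_0=0$ and $u=\sum_{i=1}^nc_ie^{\lambda_ix}$ has $n$ distinct exponents. Put $R(w)=\sum c_i/(w-\lambda_i)$. Fix $w$ at distance at least $\eta$ from all $\lambda_i$. Choose reals $t_i$ with
$$|t_i|=\min\{\rho/(2n),\,|w-\lambda_i|^{-1}\},\qquad t_i\operatorname{Re}\lambda_i\ge0,$$
and expand
$$B(z)=\prod_{i=1}^n\big(1-e^{(z-\lambda_i)t_i}\big)=\sum_{A\subset\{1,\dots,n\}}\beta_Ae^{zt_A},\qquad t_A=\sum_{i\in A}t_i.$$
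Here $|t_A|\le\rho/2$, $|\beta_A|\le1$ and $|\beta_Ae^{wt_A}|\le e^n$. Since $B(\lambda_i)=0$,
$$B(w)R(w)=\sum_ic_i\frac{B(w)-B(\lambda_i)}{w-\lambda_i}=\sum_A\beta_A\int_0^{t_A}e^{w(t_A-t)}u(t)\,dt.$$
Thus $|B(w)R(w)|\le(2e)^n\rho$. The inequality $|e^v-1|\ge|v|/4$ for $|v|\le1$ gives $|B(w)|\ge(\rho\eta/(8n))^n$. Hence $|R(w)|\le C(n)\rho^{1-n}\eta^{-n}$.

Let $\Gamma$ be the boundary of the union of the open discs of radius $\eta$ centred at the points of $S$. Its length is at most $2\pi n\eta$, and it stays at distance at least $\eta$ from all exponents. The formula $u_S(x)=(2\pi\mathrm i)^{-1}\int_\Gamma R(w)e^{wx}dw$ finishes the proof. ∎

Let $\|\cdot\|$ be the uniform norm on $[0,1]$. If $u\in\mathcal E_{2m}$, and $S$ is as in the lemma with all real parts in $[0,1]$, the case $\rho=1$ gives
$$\|u_S\|\le C(m)\eta^{1-2m}\|u\|.\tag{10}$$

2°. For real $b$, let $P_bu$ be the part of $u$ with exponents in the half-plane $\operatorname{Re}\lambda>b$. Given $f_0,\dots,f_N\in\mathcal E_m$, $N\ge1$, let $\Lambda_j$ be the list, with repetitions, of the real parts of the exponents of $f_j$. A number $b\in[0,1]$ is an *$\eta$-cut for step $j$* if its distance from $\Lambda_{j-1}\cup\Lambda_j$ is at least $\eta$.

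We call the sequence a *chain with costs* $c_1,\dots,c_N$ if
$$\|(P_a-P_b)(f_j-f_{j-1})\|\le\eta^{1-2m}c_j\tag{11}$$
for all $\eta\in(0,1]$ and all $\eta$-cuts $a,b$ for step $j$. Consecutive pieces of a chain, and their reversals, are chains.

A fixed cut need not stay away from all $\Lambda_j$. The next lemma gives a moving cut whose total effect is bounded independently of $N$.

**Lemma 5.** *Let $0\le r\le m$, and let $J\subset[0,1]$ be a segment of length $w>0$. Consider a chain such that $J$ contains no point of $\Lambda_0$, and at most $r$ points of $\Lambda_j$ for $0<j<N$. Then there are $\eta$-cuts $b_j\in J$ for the steps $j=1,\dots,N$ with*
$$\sum_{j=1}^{N-1}\|(P_{b_{j+1}}-P_{b_j})f_j\|\le C\sum_{j=1}^Nc_j,\tag{12}$$
*where $\eta>0$ and $C$ depend only on $m,r,w$.*

**Proof.** We use induction on $r$. For $r=0$ take all $b_j$ equal to a point of the middle half of $J$ at distance at least $w/(8m)$ from $\Lambda_N$.

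a) Let $r\ge1$. Split $J$ into seven equal segments, and let $Z_1,\dots,Z_4$ be the first, third, fifth and seventh. Say that $f_j$ *fills* $Z_i$ if $Z_i$ contains $r$ points of $\Lambda_j$. For $0<j<N$, the rest of $J$ then contains none.

Put $Y_i=Z_2$ for odd $i$ and $Y_i=Z_3$ for even $i$. Let $t_0=0$. Let $t_i$ be the first $j$ with $t_{i-1}<j<N$ such that $f_j$ fills $Y_i$. If there is no such $j$, put $t_i=N$ and stop.

The segment $Y_i$ contains no point of $\Lambda_{t_{i-1}}$, and at most $r-1$ points of $\Lambda_j$ for $t_{i-1}<j<t_i$. The induction hypothesis gives cuts $b_j\in Y_i$ for $t_{i-1}<j\le t_i$. It also bounds the sum of all terms of (12) except those with $j=t_i<N$.

For such $i$, let $g_i$ be the part of $f_{t_i}$ with real parts in $J$. All these real parts lie in $Y_i$. By (10), the term with $j=t_i$ is at most $C\|g_i\|$. It remains to prove
$$\|g_i\|\le C\sum_{t_{i-1}<j\le t_i}c_j.\tag{13}$$

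b) Write $t=t_i$, and let $Y^-,Y^+$ be the left and right neighbours of $Y_i$ among $Z_1,\dots,Z_4$. Let $\tau$ be the largest $j<t$ such that $j=0$ or $f_j$ fills one of $Y^\pm$. The index $t_{i-1}$ has this property, so $\tau\ge t_{i-1}$.

The reversed chain $f_t,\dots,f_\tau$ satisfies the hypothesis with $r-1$, both for $Y^-$ and for $Y^+$. Let $b_j^\pm\in Y^\pm$, $\tau<j\le t$, be the resulting cuts, and put $\Pi_j=P_{b_j^-}-P_{b_j^+}$. Then
$$\Pi_tf_t-\Pi_{\tau+1}f_\tau=\sum_{j=\tau+1}^t\Pi_j(f_j-f_{j-1})+\sum_{j=\tau+1}^{t-1}(\Pi_{j+1}-\Pi_j)f_j.$$
By (11) and the induction hypothesis, the right hand side has norm at most $C\sum_{\tau<j\le t}c_j$.

On the left, $\Pi_tf_t=g_i$. The function $g'=\Pi_{\tau+1}f_\tau$ vanishes if $\tau=0$, and otherwise all its real parts lie in $Y^-\cup Y^+$. The exponents of $g_i$ and $g'$ are therefore at least $w/7$ apart. So (10) gives $\|g_i\|\le C\|g_i-g'\|$, which proves (13). ∎

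3°. To prove (3), rescale $I$ to $[0,1]$ and put $N=n-2$. Take any $\varepsilon_j>E_m(f,W_j)$ and $f_j\in\mathcal E_m$ with $|f-f_j|\le\varepsilon_j$ on $W_j$. The difference $u_j=f_j-f_{j-1}\in\mathcal E_{2m}$ is bounded by $\varepsilon_{j-1}+\varepsilon_j$ on $W_{j-1}\cap W_j$. This segment has length $1/n$; let $x_j$ be its centre. By Lemma 4, the $f_j$ form a chain with costs
$$c_j=C(m)n^{2m-1}(\varepsilon_{j-1}+\varepsilon_j).$$

One of the $2m+1$ equal parts of $[0,1]$ contains no point of $\Lambda_0$. Apply Lemma 5 to it with $r=m$, and define
$$u=(1-P_{b_1})f_0+P_{b_N}f_N\in\mathcal E_{2m},\qquad\Phi=\sum_{j=1}^{N-1}(P_{b_{j+1}}-P_{b_j})f_j.$$
Summation by parts gives $u=f_0+\sum_jP_{b_j}u_j+\Phi$. Hence, for $0\le i\le N$,
$$f_i-u=\sum_{j\le i}(1-P_{b_j})u_j-\sum_{j>i}P_{b_j}u_j-\Phi.\tag{14}$$

Given $x\in[0,1]$, let $i$ be the number of points $x_j\le x$. Then $x\in W_i$. In the first sum of (14) we have $x\ge x_j$ and $\operatorname{Re}\lambda\le1$. In the second we have $x<x_j$ and $\operatorname{Re}\lambda\ge0$. In both cases $e^{(x-x_j)\operatorname{Re}\lambda}\le e$, so by Lemma 4 the $j$-th term is at most $C(m)c_j$ at $x$. Together with (12), this gives
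$$|f(x)-u(x)|\le\varepsilon_i+C(m)\sum_jc_j,$$
and (3) follows.

4°. For sharpness, take $f=\phi$ on $I=[-\pi,2\pi]$. Lemma 3 and inequality (15) below, neither of which uses Theorem 1, give $\sum_jE_m(\phi,W_j)\le Cn^{1-2m}$. It remains to see that $E_{2m}(\phi,I)>0$.

Rescale $I$ to $[0,1]$, and let $u\in\mathcal E_{2m}$ be within $\varepsilon$ of $\phi$. Choose $b\in[0,1]$ at distance at least $1/(8m)$ from the real parts of its exponents. Since $\phi$ vanishes on the first and last thirds, Lemma 4 bounds both $(1-P_b)u$ and $P_bu$ at the midpoint by $C\varepsilon$. There $\phi=1$, so $\varepsilon\ge c$. ∎

### 5.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** (i) Let $u\in\mathcal E_{2m}$ be within $\varepsilon$ of $f$ on $I_{x,T}$. The sequence $u_t=u(x+th)$ lies in a shift-invariant space $V$ of dimension at most $2\mu$.

We use the reproducing filter of Ostrovskii [8, Proposition 2.1]. Let $\Pi$ be the orthogonal projector onto the restriction of $V$ to $\{0,\dots,N\}$, and put
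$$\psi^o_t=\frac1{N+1}\sum_{i-j=t}\Pi_{ij}.$$
For $v\in V$ and every $i$ we have $v_t=\sum_j\Pi_{ij}v_{t-i+j}$, so $\psi^o*v=v$. The Fourier transform of $\psi^o$ is nonnegative, since $\Pi$ is positive semidefinite. Therefore
$$\|\psi^o\|_1^*=\sqrt{2N+1}\,\psi^o_0\le4\mu/\sqrt{2N+1}\le2(\mu/T)^{1/2}.$$
Thus $\psi^o$ is feasible, and $\|\psi^o\|_1\le4\mu$.

Put $z=y-u$ and $Z=\max\{\kappa,\Theta_{x,T}+\sqrt{2N+1}\,\varepsilon\}$. All shifts of $z$ by at most $N$ have $\|\cdot\|_\infty^*\le Z$. Since $y-\psi^o*y=z-\psi^o*z$, the left hand side of (2) is at most $5\mu Z$. By (1), $1+\|\hat\psi\|_1\le2^{2\mu+4}\mu$. Hence $v=u-\hat\psi*u$ satisfies $\|v\|_\infty^*\le2^{2\mu+5}\mu Z$. As $v\in V$,
$$|v_0|=|(\psi^o*v)_0|\le2^{2\mu+6}\mu^{3/2}Z/\sqrt T.$$
Finally,
$$|\hat f_T(x)-f(x)|\le|(\hat\psi*z)_0|+|v_0|+\varepsilon\le\theta Z/(2\sqrt T).$$

(ii) Let $T_*=\lfloor\tau/(4\mu h)\rfloor$. For $1\le T\le T_*$ we have $2N+1\le2\tau/h$, so on $\Xi$ the maximum in (i) is at most $2\kappa$. Thus $f(x)\in B_0\cap\dots\cap B_{T_*}$. The selected disc has index at least $T_*$ and meets $B_{T_*}$. The error is therefore at most $3\theta\kappa/\sqrt{\max(T_*,1)}$. ∎

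**Proof of Lemma 2.** 1°. On a segment $I$, the equation $v'-\lambda v=g$ has a solution with $\sup|v|\le\int_I|g|$: integrate from the left endpoint if $\operatorname{Re}\lambda\le0$, and from the right one otherwise. Factoring each $Q^j$, we conclude that for any decomposition as in Section 3.2,
$$E_m(f,I)\le|I|^{l-1}\int_I\sum_j|Q^j(d/dx)f^j|.\tag{15}$$

2°. Since $|D_d|\ge b/2$, we can split $D_d$ into equal segments $\Delta_i$ with length between $b/8$ and $b/4$. Choose $x_i\in\Delta_i$ with $L_f(x_i)\le|\Delta_i|^{-1/p}\|L_f\|_{p,\Delta_i}$. Let $g_i$ be the integrand of (15) for the window $[x_i-b,x_i+b]$, extended by zero. Then $\|g_i\|_p\le16\|L_f\|_{p,\Delta_i}$, so $G=\max_ig_i$ satisfies $\|G\|_p\le16L$.

Every segment $I\subset D_{d/2}$ with $|I|\le d/4$ lies in one of these windows, whence $E_m(f,I)\le|I|^{l-1}\int_IG$. For a longer $I$, apply Theorem 1 with $n=\lceil8|I|/d\rceil$. The segments $W_j$ have length at most $d/4$ and cover almost every point at most twice. So $E_{2m}(f,I)\le Cn^{2m-1}d^{\,l-1}\int_IG$. ∎

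**Proof of Lemma 3.** 1°. Note that $\phi\in C^l(\mathbf R)$, because $l<2m$, and that $|\phi^{(l)}(x)|\le C\sin^{2m-l}x$ on $[0,\pi]$. If $x_0\notin[0,\pi]$ or $\sin x_0<\rho$, then $\sin x\le2\rho$ on the part of the window lying in $[0,\pi]$. In this case $f^1=\phi$, $Q^1=z^l$ suffice.

2°. Otherwise $\sigma=\sin x_0\ge\rho$, and the window lies in $[0,\pi]$. For $|v|\le1$ write
$$\phi(x_0+\sigma v)=\sigma^{2m}\Psi(v),\qquad\Psi=w^{2m},\qquad w(v)=\cos\sigma v+\cos x_0\,\frac{\sin\sigma v}\sigma.$$
All derivatives of $w$ are bounded by $2$ on $[-1,1]$. Also $w(0)=1$ and $ww''-(w')^2=-1$.

Let $H_j=\det(\Psi^{(i+i')})_{0\le i,i'<j}$ and $H_0=1$. Sylvester's determinant identity gives the classical Toda relation
$$H_{j+1}H_{j-1}=H_jH_j''-(H_j')^2.$$
By induction, for $j\le m$ and $v$ near $0$,
$$H_j=a_jw^{n_j},\qquad n_j=j(2m+1-j),$$
where $a_0=a_1=1$ and $a_{j+1}a_{j-1}=-n_ja_j^2$. In particular, $H_m(0)=a_m$ is nonzero and does not depend on $x_0$.

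3°. By Cramer's rule, there is a monic $Q$ of degree $m$, with coefficients bounded by $C$, such that $Q(d/dv)\Psi$ and its first $m-1$ derivatives vanish at $0$. Let $u$ solve $Q(d/dv)u=0$ with $u^{(i)}(0)=\Psi^{(i)}(0)$ for $i<m$. These equalities then hold for all $i<2m$, and $|u^{(2m)}|\le C$ on $[-1,1]$. By Taylor's formula, with $\tau=\rho/\sigma\le1$,
$$|(\Psi-u)^{(i)}(v)|\le C\tau^{2m-i},\qquad|v|\le\tau,\quad0\le i\le l.$$

Perturb $Q$ slightly, keeping the initial values of $u$, so that its roots become simple and these bounds persist with $2C$. Factor $Q=Q^1\cdots Q^k$ into monic polynomials of degree $l$; their coefficients are bounded. Write $u=\sum u^j$ with $Q^j(d/dv)u^j=0$. The decomposition
$$\Psi=(u^1+\Psi-u)+u^2+\dots+u^k$$
shows that $\Psi\in\mathbf A[k,l;\infty,C\tau^{2m-l};[-\tau,\tau]]$. Returning to $\phi$ and $x$ multiplies the bound by $\sigma^{2m-l}$. ∎

### 5.3 Proof of Theorem 2

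The summation of pointwise errors follows the scheme of [1, Section 5.2].

1°. Fix $f\in\mathbf F_d$. By Lemma 2, for the two pairs (6) there are $G_s\ge0$ with $\|G_s\|_p\le CM$ such that
$$E_{2m}(f,[x-\tau,x+\tau])\le\max_{s\in\{l,2m\}}\tau^{s-1}\int_{x-\tau}^{x+\tau}G_s$$
whenever the segment lies in $D_{d/2}$. For each pair we construct a positive function $\tau_s$ with two properties:

- (a) $\tau^{s-1}\int_{x-\tau}^{x+\tau}G_s\le(\zeta/\tau)^{1/2}$ for all $\tau\le\tau_s(x)$;
- (b) the discrete $L_q$-norm on $D$ of $v_s=(\zeta/\max(\tau_s,h))^{1/2}$ is at most $Cr_s(M)$.

This suffices. For $x\in X_h\cap D_d$, apply Lemma 1(ii) with $\tau=\min\{\tau_l(x),\tau_{2m}(x),\frac12\operatorname{dist}(x,\partial D)\}$. On $\Xi$,
$$|\hat f(x)-f(x)|\le C\Big[v_l(x)+v_{2m}(x)+\big(\zeta/\operatorname{dist}(x,\partial D)\big)^{1/2}\Big].\tag{16}$$
On $D'$ the last term is $O(\zeta^{1/2})$. The error never exceeds $2\theta\kappa+\max|\xi|$, so by the Cauchy inequality the event $\Xi^c$ contributes $O(h)$ to the risk. By (8), both contributions are absorbed.

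2°. For $p=\infty$, take $\tau_s=c\delta_1$. For $p<\infty$, let $\nu$ be the measure with density $1+(G_s/M)^p$, and put
$$\beta=q_s/2-1>0,\qquad A=2^{-p}(\zeta/M^2)^{p/2}=2^{-p}\delta_1^{\beta+1}=2^{-p}\delta_0^\beta.$$
Define $\tau_s(x)$ as the root $\tau$ of
$$\tau^\beta\nu([x-\tau,x+\tau])=A.$$
Hölder's inequality gives (a). We have $c\delta_0\le\tau_s\le\delta_1$, because $|I|\le\nu(I)\le|I|+C$. Inclusion of segments shows that $\tau_s$ is 1-Lipschitz. Hence
$$h\sum_{x\in X_h\cap D}\max(\tau_s(x),h)^{-\beta-1}\le C\int_0^1\tau_s^{-\beta-1}dx.$$

3°. Partition the line into consecutive segments $I_i$ with $|I_i|^\beta\nu(I_i)=A/2$. Let $z$ be the partition point nearest to $x$, and let $w_z$ be the smaller length of the two segments meeting at $z$. The segment of radius $|x-z|$ about $x$ lies in one of them, and that of radius $w_z/2$ lies in their union. So $\tau_s(x)\ge\max(|x-z|,w_z/2)$.

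Summing over the segments that meet $[0,1]$ and their neighbours, we get
$$\int_0^1\tau_s^{-\beta-1}dx\le C\sum_i|I_i|^{-\beta}=\frac{2C}A\sum_i\nu(I_i)\le C\delta_1^{-q_s/2}.$$
Thus the discrete norms of $v_s$ satisfy
$$\|v_s\|_{q_s}\le C(\zeta/\delta_1)^{1/2},\qquad\|v_s\|_\infty\le C\big(\zeta/\max(\delta_0,h)\big)^{1/2}.$$
For $q\le q_s$, property (b) follows from Hölder's inequality. For $q>q_s$, it follows from $\|v_s\|_q\le\|v_s\|_{q_s}^{q_s/q}\|v_s\|_\infty^{1-q_s/q}$ and (5). ∎

### 5.4 Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** The first entry in the definition of $\gamma$ is nondecreasing in $q$, and it equals the second at $q=q_{2m}$. Substitution in (4), using the first case for $q\le q_{2m}$ and the second for $q>q_{2m}$, gives
$$r_{2m}(M_d)\asymp r_l(L)\qquad\text{at }d=\zeta^\gamma.$$
The function $r_{2m}$ is nondecreasing. Within any fixed factor of this value of $M_d$, it is proportional to a fixed positive power of $M$ once $h$ is small. Theorems 2 and 3 now give both claims on $D'$.

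The lower bound passes to $D_d\supset D'$. For the upper bound on $D_d$, consider the last term of (16) when $d\ge c\zeta^\gamma$. If $q\le q_l$, it is at most $(\zeta/d)^{1/2}\le Cr_l(L)$. If $q>q_l$, then $d\ge c\zeta^{1/(2l+1-2/p)}\ge h$, and its discrete $L_q$-norm is at most $C\zeta^{1/2}d^{1/q-1/2}\le Cr_l(L)$. ∎

**Proof of Theorem 4.** The condition is equivalent to $d^{\,l-2m}h^{2m}\to0$.

1°. Suppose that $d^{\,l-2m}h^{2m}$ is bounded away from zero along a sequence of steps. Then $d\le h$ eventually. Repeat the proof of Theorem 3 with $\Delta=h$, $\omega=0$ and a small constant amplitude $a$. Let each slot be a cell offering two bumps of opposite signs.

By (9), these signals belong to $\mathbf F_d$. The Kullback distance for one cell is at most $6a^2$, so by Pinsker's inequality each sign is decoded wrongly with probability at least $1/4$. The risk is bounded away from zero along the sequence.

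2°. Suppose that $d^{\,l-2m}h^{2m}\to0$. Fix $T$ and $B>0$. Compute $\hat f_T(x)$ with $\kappa=1$, and project it onto the disc of radius $B$ centred at $y(x)$. The projection is 1-Lipschitz, so by Lemma 1(i) the error is at most
$$C\,\frac{1+\Theta_{x,T}}{\sqrt T}+\min\{2B,\,CE_{2m}(f,I_{x,T})\}+(|\xi(x)|-B)_+.$$
By Lemma 2, uniformly over $\mathbf F_d$,
$$h\sum_{x\in X_h\cap D'}E_{2m}(f,I_{x,T})\le C(T)\,(h^l+d^{\,l-2m}h^{2m})\to0.$$
The middle term is bounded and $q<\infty$, so its discrete $L_q$-norm tends to zero. Also $\mathbf E\,\Theta_{x,T}^q\le C(\ln2T)^{q/2}$. Therefore
$$\limsup_{h\to0}\mathcal R^*(h)\le C\Big(\frac{\ln2T}T\Big)^{1/2}+\big(\mathbf E(|\xi(0)|-B)_+^q\big)^{1/q}.$$
It remains to let $T,B\to\infty$. ∎
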